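\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{A Short Regret Analysis for Multi-Environment\\ Meta-Learning in Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the transfer-regret theorem that Moradipari et al.\ stated for MEML-OFUL, an algorithm for linear bandit tasks drawn from a mixture of environments. For a fixed action set of any shape, we give a short and elementary proof of their regret inequality, including its $d\sqrt{T\log T}$ rate. The proof compares the optimistic action with the actions played in later rounds, which removes the logarithm from the elliptical potential argument. The theorem cannot be proved in the full generality in which it is printed, because it is false there. For arbitrary action sets the algorithm loses a factor $\sqrt{\log T}$, and both the bound on the bias error and the length of the exploration phase need correction. We give a counterexample and prove a corrected statement in each case.
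\end{abstract}

\section{Introduction}
A learner who faces many similar linear bandit (LB) problems can shrink its estimate of each new reward parameter towards an average of earlier estimates. Cella, Lazaric and Pontil \cite{cella} studied this idea for tasks drawn from one distribution. Moradipari et al.\ \cite{meml} extended it to a mixture of distributions, called environments. Their algorithm, MEML-OFUL, keeps one average per environment, explores briefly to select one of them, and then runs OFUL biased towards its selection.

Their main result \cite[Thm.~V.1]{meml} consists of a regret inequality and a bound on the error of the selected bias. The paper contains no proof, and we know of none elsewhere. It builds on \cite{cella}, where a regret bound of the same form is stated as Theorem~2. The argument given there (Corollary~2), however, leaves a product of two logarithms under the square root, whereas the statement has only one.

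In this work we prove the regret inequality directly, for a fixed action set, from one comparison of indices, one telescoping sum and Jensen's inequality. The same argument handles i.i.d.\ action sets under a condition on the scale of the problem. We also show that the printed theorem is false in general, so our result necessarily departs from it. The departures are stated in Sections~\ref{sec:alg} and~\ref{sec:regret}, and the counterexamples are in Section~\ref{sec:false}. We first review the closest work.

\noindent\textbf{Optimism in linear bandits.~~}
The confidence sets and the determinant potential that we use are those of \cite{oful}; see also \cite[Ch.~19--20]{book}. They give regret of order $d\sqrt T\log T$. Li, Wang and Zhou \cite{lwz} showed that the potential bound is tight for changing action sets, and our first counterexample borrows their idea of geometrically growing actions. Ben Yahmed et al.\ \cite{curved} obtained $d\sqrt{T\log T}$ for LinUCB, up to iterated logarithms, on smooth and strongly convex action sets. They use a burn-in phase and a capped spectral potential, and they also treat radii too small to be valid. We need a radius twice as large as a valid one, but no curvature and no eigenvalue estimates.

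\noindent\textbf{Optimal design.~~}
Analyses of greedy $D$-optimal design bound the remaining gain in log-determinant by the current largest variance \cite{wynn,khachiyan}. Our potential argument adapts this idea to optimistic play. A link between LinUCB and $D$-optimal design, in the limit of small gaps, appears in \cite{design}.

\noindent\textbf{Meta-learning.~~}
Biased OFUL, the use of Jensen's inequality over tasks, and the splitting of the bias error into a sampling part and a regression part all come from \cite{cella}.

\section{Problem Formulation}
\subsection{The LB Problem}
In round $t\le T$ the learner picks $x_t$ from a compact set $\D_t\subset\mathbb R^d$ and observes $y_t=x_t^\top\theta+\xi_t$. The regret of that round is $\Delta_t=\max_{x\in\D_t}(x-x_t)^\top\theta$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{x}_A^2=x^\top Ax$.

\subsection{Multi-Environment Meta-Learning}
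As in \cite{meml}, there are two environments. Environment $i$ has probability $p_i$ and draws $\theta$ from a distribution $\rho_i$ with mean $\mu_i$. Put $\Var_i=\E_{\theta\sim\rho_i}\norm{\theta-\mu_i}^2$ and $\gamma=\norm{\mu_1-\mu_2}$. Task parameters are drawn independently.

After $N$ training tasks the learner meets a new task. Let $\PP_i$ and $\E_i$ be conditional on the training data and on the new task coming from environment $i$. The transfer regret is
\[
\mathcal R(T)=\sum_{i=1}^2p_i\,\E_i\sum_{t=1}^T\Delta_t .
\]

\subsection{Model Assumptions}
All of the following are assumed in \cite{meml}. Its two conditions that the variances be small will not be needed.

\begin{assumption}\label{a:labels}
The learner knows the set $\mathcal S_i$ of training tasks from environment $i$, and $N_i=|\mathcal S_i|\ge1$. We condition on these labels.
\end{assumption}
\begin{assumption}\label{a:noise}
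Given $\theta$, the past and $x_t$, the noise $\xi_t$ is centered and $R$-sub-Gaussian, where $R>0$.
\end{assumption}
\begin{assumption}\label{a:bounded}
All parameters and actions satisfy $\norm\theta\le S$, $\norm x\le L$ and $|x^\top\theta|\le1$. In particular $\Delta_t\le2$.
\end{assumption}
\begin{assumption}\label{a:subg}
Under $\rho_i$, the entries of $\theta-\mu_i$ are i.i.d.\ and $K$-sub-Gaussian.
\end{assumption}

\section{Background on Biased OFUL}
Let $G_t=\sum_{s<t}x_sx_s^\top$, $V_t=\lambda I+G_t$ and $Z_t=\sum_{s<t}\xi_sx_s$. We abbreviate $\norm{x}_{V_t^{-1}}$ to $\norm x_t$. The ridge estimate with bias $h$ is $\hat\theta_t=h+V_t^{-1}\sum_{s<t}x_s(y_s-x_s^\top h)$. Since $\hat\theta_t-\theta=V_t^{-1}(Z_t+\lambda(h-\theta))$,
\begin{equation}\label{eq:ridge}
\norm{\hat\theta_t-\theta}_{V_t}\le\norm{Z_t}_t+\sqrt\lambda\,\norm{h-\theta}.
\end{equation}
In both \cite{cella} and \cite{meml}, biased OFUL receives the distance $B=\norm{h-\theta}$ from an oracle. At confidence level $\delta_0$ it plays a maximizer over $\D_t$ of the index
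\begin{equation}\label{eq:index}
U_t(x)=x^\top\hat\theta_t+r_t\norm x_t,\qquad
r_t=R\sqrt{d\log\frac{1+tL^2/\lambda}{\delta_0}}+\sqrt\lambda B .
\end{equation}
We recall the standard bound on the noise, with its proof. Put $b_t(\lambda,\delta)=R\sqrt{d\log(1+tL^2/\lambda)+2\log(1/\delta)}$.

\begin{lemma}[\cite{oful}]\label{lem:noise}
Fix $\lambda>0$ and any policy, and let $Y_t=\norm{Z_{t+1}}_{t+1}$. Then $\E e^{Y_t^2/(2R^2)}\le(1+tL^2/\lambda)^{d/2}$. With probability at least $1-\delta$, we have $Y_t\le b_t(\lambda,\delta)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
For each $v$, the process $\exp(v^\top Z_{t+1}/R-v^\top G_{t+1}v/2)$ is a supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,I/\lambda)$, which equals $\det(V_{t+1}/\lambda)^{-1/2}e^{Y_t^2/(2R^2)}$. Now use $\det(V_{t+1}/\lambda)\le(1+tL^2/\lambda)^d$ and the maximal inequality for nonnegative supermartingales.
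\end{IEEEproof}

\section{The MEML-OFUL Algorithm}\label{sec:alg}
Ridge estimates with bias $0$ use a fixed parameter $\lambda_0>0$. The algorithm has three stages.
\begin{enumerate}
\item For $i=1,2$, let $h_i$ be the average of the final ridge estimates of the tasks in $\mathcal S_i$.
\item In rounds $t<T_0$ of the new task, play random actions. Form the ridge estimate $\tilde\theta$, and let $\hat h$ be the one of $h_1,h_2$ nearer to $\tilde\theta$.
\item In rounds $T_0,\dots,T$, run biased OFUL with bias $\hat h$, keeping the exploration data.
\end{enumerate}
The pseudocode in \cite{meml} lists round $T_0$ in both loops. Its classifier uses only the first $T_0-1$ observations, so we assign that round to the last stage.

The theorem in \cite{meml} specifies neither $\lambda$ nor $\delta_0$. The proposition it builds on takes $\lambda$ inversely proportional to the mean of $\norm{h-\theta}^2$, which here depends on the unknown environment. We instead tune the last stage with the oracle value $B=\norm{\hat h-\theta}$, which \eqref{eq:index} already requires. Define
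\[
\ell=\log(1+T),\qquad u=\frac{T^2L^2B^2}{d},\qquad
\Lambda=\log(1+\max\{T,u\}),\qquad \alpha=(1+2R)\sqrt{d\Lambda},
\]
and take
\begin{equation}\label{eq:tuning}
\lambda=d\ell/B^2,\qquad \delta_0=e^{-4\alpha^2/(dR^2)} .
\end{equation}
If $B=0$, the learner plays greedily for $\hat h=\theta$ and has no further regret. For $T\ge2$ we have $\ell\ge1$, so $\log(1+TL^2/\lambda)\le\Lambda$. Also $\sqrt\lambda B\le\sqrt{d\Lambda}$ and $2\log(2T)\le3\ell$. Therefore
\begin{equation}\label{eq:radius}
b_T\big(\lambda,\tfrac1{2T}\big)+\sqrt\lambda B\le\alpha
\qquad\text{and}\qquad 2\alpha\le r_t\le3\alpha\quad(t\le T).
\end{equation}

\section{Regret Bound}\label{sec:regret}
The selected bias depends on the new task, over which $\mathcal R(T)$ is averaged. We therefore measure its error by
\[
\sqrt{\tau_i}=\E_i\norm{\mu_i-\hat h}.
\]
Defining $\tau_i$ as the mean squared error would only weaken the regret bounds below. Let $G^{(j)}$ be the final Gram matrix of training task $j$, and put
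\begin{gather*}
\beta_t(\delta)=b_t(\lambda_0,\delta)+\sqrt{\lambda_0}S,\qquad
\varepsilon_i(\delta)=\max_{j\in\mathcal S_i}\frac{\beta_T(\delta)}{\sqrt{\lambda_0+\lambda_{\min}(G^{(j)})}},\\
\eta_i=\frac{4S\log(8/\delta)}{N_i}+\sqrt{\frac{2\Var_i\log(8/\delta)}{N_i}}+\varepsilon_i(\delta/4).
\end{gather*}
Our $\beta_t$ is at most $\sqrt2$ times the radius of that name in \cite{meml}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:labels}--\ref{a:bounded} hold, let $T\ge2T_0\ge2$, and run MEML-OFUL with \eqref{eq:tuning}. Put $C=625(1+2R)$ and $u_i=(T-T_0)^2L^2(\Var_i+\tau_i)/d$.

(a) If the action set is the same in all rounds $t\ge T_0$, then
\begin{equation}\label{eq:main}
\mathcal R(T)\le\sum_{i=1}^2p_i\Big(2T_0+dC\sqrt{(T-T_0)\log(1+u_i)}\Big).
\end{equation}

(b) For arbitrary action sets, \eqref{eq:main} holds with $\sqrt{\log(1+u_i)}$ replaced by $2\log(1+\sqrt{u_i})$.

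(c) Let Assumption \ref{a:subg} hold as well, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training data, $\norm{h_i-\mu_i}\le\eta_i$ for $i=1,2$. On this event, suppose that
\[
g:=\gamma-3(\eta_1+\eta_2)-2K\sqrt{2\log(4/\delta)}>0,
\]
and that with $\PP_i$-probability at least $1-\delta/4$ the exploration phase achieves
\begin{equation}\label{eq:explore}
\sqrt{\lambda_0+\lambda_{\min}(G_{T_0})}>2\beta_{T_0}(\delta/4)/g .
\end{equation}
Then $\PP_i(\hat h\ne h_i)\le\delta$ and $\sqrt{\tau_i}\le\eta_i+2\delta\gamma$.
\end{theorem}

Inequality \eqref{eq:main} is the regret inequality of \cite{meml}, and it needs none of the lower bounds on $T_0$, $N_i$ and $\gamma$ imposed there. The printed version has $L$ where we have $L^2$. Ours implies it when $L\le1$, and with $C\sqrt L$ in place of $C$ otherwise. In the omitted range $T<2T_0$, the regret is trivially at most $4T_0$. Part (c) is the corrected form of the printed bound on the bias error.

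\subsection{A Telescoping Lemma}
\begin{lemma}\label{lem:sum}
Let $q_{T_0}\ge\dots\ge q_{T+1}=0$ and $\omega_{T_0},\dots,\omega_T\ge0$. Suppose that, whenever $\omega_t>0$,
\[
\omega_t^2\le2d(q_t-q_{t+1})\qquad\text{and}\qquad e^{q_t}\le1+64q_t+32T\omega_t^2/d .
\]
Then $\sum_t\omega_t\le36\sqrt{dT}$.
\end{lemma}
\begin{IEEEproof}
Over the indices with $q_t<7$, telescoping gives $\sum\omega_t^2\le14d$. By Cauchy--Schwarz they contribute at most $4\sqrt{dT}$. If $q_t\ge7$ and $\omega_t>0$, then $1+64q_t\le e^{q_t}/2$, so $1/\omega_t\le8\sqrt{T/d}\,e^{-q_t/2}$. Hence
\[
\omega_t=\frac{\omega_t^2}{\omega_t}\le16\sqrt{dT}\,(q_t-q_{t+1})e^{-q_t/2}\le16\sqrt{dT}\int_{q_{t+1}}^{q_t}e^{-q/2}\,\mathrm dq .
\]
These integrals sum to at most $2$.
\end{IEEEproof}

\subsection{Proof of Parts (a) and (b)}
\emph{Step 1: the good event.} Given $\theta$ and the training data, $\lambda$ has at most two possible values. Apply Lemma~\ref{lem:noise} to each with $\delta=1/(2T)$. By \eqref{eq:ridge} and \eqref{eq:radius}, with probability at least $1-1/T$,
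\begin{equation}\label{eq:good}
\norm{\hat\theta_t-\theta}_{V_t}\le\alpha\qquad(T_0\le t\le T).
\end{equation}
Exploration costs at most $2(T_0-1)$, and the failure of \eqref{eq:good} costs at most $2$ in expectation. This accounts for the term $2T_0$. In Steps 2 and 3 we assume \eqref{eq:good}, and all time indices lie in $[T_0,T]$.

\emph{Step 2: comparing indices.} By \eqref{eq:radius} and \eqref{eq:good}, $\alpha\norm x_t\le U_t(x)-x^\top\theta\le4\alpha\norm x_t$ for every $x$. Thus
\begin{equation}\label{eq:key}
U_t(x)\le U_t(x')\quad\Longrightarrow\quad \alpha\norm x_t\le(x'-x)^\top\theta+4\alpha\norm{x'}_t .
\end{equation}
Put $w_t=\norm{x_t}_t$ and $a_t=\min\{1,w_t\}$. Take $x'=x_t$ and let $x$ be an optimal action. Since also $\Delta_t\le2\le4\alpha$, we get the usual bound $\Delta_t\le4\alpha a_t$. If the action set is fixed, we may also take $x=x_s$ for any $s\ge t$. Then $(x_t-x_s)^\top\theta\le\Delta_s\le4\alpha a_s$, so
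\begin{equation}\label{eq:future}
\norm{x_s}_t\le4(a_s+w_t).
\end{equation}

\emph{Step 3: summing.} Let $q_t=\frac1d\log(\det V_{T+1}/\det V_t)$ be the potential that remains at time $t$. The identity $\det V_{t+1}=(1+w_t^2)\det V_t$ and the AM--GM inequality for the eigenvalues of $V_t^{-1}V_{T+1}$ give
\begin{equation}\label{eq:potential}
a_t^2\le2d(q_t-q_{t+1}),\qquad e^{q_t}\le1+\frac1d\sum_{s\ge t}\norm{x_s}_t^2 .
\end{equation}
In particular $\sum_ta_t^2\le2dq_{T_0}\le2d\Lambda$. Also $\sum_ta_t\le TL/\sqrt\lambda=\sqrt{u/\ell}$. So, for arbitrary action sets,
\begin{equation}\label{eq:general}
\sum_t\Delta_t\le4\alpha\min\big\{\sqrt{u/\ell},\ \sqrt{2dT\Lambda}\big\}.
\end{equation}
For a fixed action set, insert \eqref{eq:future} into \eqref{eq:potential} and use $\sum_{s\ge t}a_s^2\le2dq_t$. This gives
\[
e^{q_t}\le1+64q_t+32Tw_t^2/d,
\]
so Lemma~\ref{lem:sum} applies to $\omega_t=w_t\mathbf 1\{w_t\le1\}$. The number of rounds with $w_t>1$ is at most $\min\{T,2d\Lambda\}\le\sqrt{2dT\Lambda}$, and each costs at most $2$. Therefore
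\begin{equation}\label{eq:fixed}
\sum_t\Delta_t\le144\alpha\sqrt{dT}+2\sqrt{2dT\Lambda}\le147\alpha\sqrt{dT}.
\end{equation}

\emph{Step 4: averaging over tasks.} Let $f(x)=\sqrt{\log(1+x^2)}$ in case (a), and $f(x)=2\log(1+x)$ in case (b). Both functions are increasing and concave on $[0,\infty)$, with $f(0)=0$ and $f(\sqrt T)\ge1$. For the first, concavity follows from $f'(x)^2=\int_1^2(1+x^2)^{-r}\,\mathrm dr$. On the event \eqref{eq:good},
\begin{equation}\label{eq:path}
\sum_{t\ge T_0}\Delta_t\le147(1+2R)\,d\sqrt T\,f(\sqrt u).
\end{equation}
Indeed, if $u\le T$, then $\Lambda=\ell$ and $\sqrt u\le\sqrt Tf(\sqrt u)$ by concavity, so the first bound in \eqref{eq:general} suffices. If $u>T$, then $\Lambda=\log(1+u)$, and we use \eqref{eq:fixed} for (a) and the second bound in \eqref{eq:general} for (b).

Finally, $\E_iB\le\sqrt{\Var_i}+\sqrt{\tau_i}$ and $T\le2(T-T_0)$, so $\E_i\sqrt u\le3\sqrt{u_i}$. Jensen's inequality gives $\E_if(\sqrt u)\le f(3\sqrt{u_i})\le3f(\sqrt{u_i})$. Since $147\cdot3\sqrt2<625$, parts (a) and (b) follow. \hfill$\blacksquare$

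\subsection{Proof of Part (c)}
We use the vector Bernstein inequality \cite[Lemma~2]{smale}. It states that if $m$ i.i.d.\ random vectors have norm at most $M$ and mean squared norm $\sigma^2$, then with probability at least $1-\delta$ their average is within $2M\log(2/\delta)/m+\sqrt{2\sigma^2\log(2/\delta)/m}$ of its mean.

Let $\bar\theta_i$ be the average of the true parameters of the tasks in $\mathcal S_i$. Apply the inequality to the centered parameters, with $M=2S$. With probability at least $1-\delta/4$, it bounds $\norm{\bar\theta_i-\mu_i}$ by the first two terms of $\eta_i$.

Next let $\bar Y$ be the average over $\mathcal S_i$ of the variables $Y_T$ of Lemma~\ref{lem:noise}. By convexity, $\E e^{\bar Y^2/(2R^2)}\le(1+TL^2/\lambda_0)^{d/2}$. By Markov's inequality, $\bar Y\le b_T(\lambda_0,\delta')$ with probability at least $1-\delta'$. Averaging \eqref{eq:ridge} over $\mathcal S_i$ then gives
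\begin{equation}\label{eq:train}
\PP\big(\norm{h_i-\bar\theta_i}\le\varepsilon_i(\delta')\big)\ge1-\delta' .
\end{equation}
Taking $\delta'=\delta/4$ and a union bound proves the first claim.

Now fix such training data. Let $k\ne i$, and let $e$ be the unit vector pointing from $h_i$ to $h_k$. If $h_k$ is selected, then
\[
\gamma-\eta_1-\eta_2\le\norm{h_k-h_i}\le2e^\top(\tilde\theta-h_i)\le2\norm{\tilde\theta-\theta}+2e^\top(\theta-\mu_i)+2\eta_i .
\]
Hence $\norm{\tilde\theta-\theta}\ge g/2$ or $e^\top(\theta-\mu_i)\ge K\sqrt{2\log(4/\delta)}$. The first event has probability at most $\delta/2$, by \eqref{eq:ridge}, Lemma~\ref{lem:noise} and \eqref{eq:explore}. The second has probability at most $\delta/4$, because $e^\top(\theta-\mu_i)$ is $K$-sub-Gaussian. Thus $\PP_i(\hat h\ne h_i)\le\delta$, and $\sqrt{\tau_i}\le\eta_i+\delta(\gamma+\eta_k)\le\eta_i+2\delta\gamma$. \hfill$\blacksquare$

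\section{Discussion}
Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Why must the printed statement be changed?}\label{sec:false}
The theorem in \cite{meml} allows arbitrary action sets. Besides the model assumptions, it asks that $\gamma^2\ge K\sqrt{d(1/N_1+1/N_2)}$, that $\delta>\frac12e^{-\gamma^2/(4K^2)}$, and that $T_0$ exceed a constant multiple of
\begin{equation}\label{eq:printedT0}
\frac{R\sqrt{d\log(4/\delta)}}{\gamma-\big(K^2d(1/N_1+1/N_2)\big)^{1/4}-2K\sqrt{\log(4/\delta)}} .
\end{equation}
It asserts \eqref{eq:main}, and that with probability $1-\delta$ the bias error is
\begin{equation}\label{eq:printedtau}
O\Big(\frac{2S\log(2/\delta)\sqrt{\E_{\rho_i}\norm\theta^2}}{N_i}+\varepsilon_i(1/T)+\delta\Big(\gamma+\frac{2S}N\Big)\Big).
\end{equation}
The three examples below meet all of these hypotheses, including the small-variance conditions. In each, $R=L=S=1$ and $p_1=p_2=1/2$.

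\smallskip\noindent\textbf{1) Inequality \eqref{eq:main} fails for changing action sets.~~}
Take $d=2$, no noise, and $\mu_1=-\mu_2=(0,1/2)$. Each entry of $\theta-\mu_i$ equals $0,K,-K$ with probabilities $\frac12,\frac14,\frac14$, for a small constant $K\le1/4$. Fix admissible $\delta,N_1,N_2,T_0$, and let $n=T-T_0$ be large and even.

In training and in rounds $t\le T_0$, offer only the action $e_2$. Both biases then have first coordinate $0$ and norm at most $1$, so the right side of \eqref{eq:main} is $O(\sqrt{n\log n})$. In the next $n/2$ rounds offer $\{0,n^{-1/4}e_1\}$. In the $k$-th of the last $n/2$ rounds offer $\{0,v_k\}$, where
\[
v_k=(s_k,-c),\qquad s_k^2=2\sqrt n\,\kappa(1+\kappa)^{k-1},\qquad \kappa=\frac{\log n}{2n},\qquad c=\frac{\log n}{2\sqrt n}.
\]
Since $s_k^2\le n^{-1/4}\log n$, these actions have norm at most $1$. We claim that the rule \eqref{eq:index} has transfer regret $\Omega(\sqrt n\log n)$ for every $\lambda>0$ and $\delta_0\in(0,1)$.

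Suppose that $\lambda>\sqrt n$, and consider the event $e_1^\top\theta=-K$. During the first block $V_t$ is diagonal and $(G_t)_{11}\le\lambda$. Hence $e_1^\top\hat\theta_t\ge-K/2$, while $r_t\norm{e_1}_t\ge B/\sqrt2\ge K/\sqrt2$. The nonzero action is therefore always played, at a total cost of $Kn^{3/4}/2$.

Suppose that $\lambda\le\sqrt n$, and consider environment $1$ with $e_1^\top\theta=0$. When $v_k$ is offered, $(V_t)_{11}\le2\sqrt n(1+\kappa)^{k-1}$, so $\norm{v_k}_t^2\ge s_k^2/(V_t)_{11}\ge\kappa$. Also $t/\lambda\ge\sqrt n/2$, so $r_t-\sqrt\lambda B\ge\sqrt{(\log n)/2}$. By \eqref{eq:ridge} with $Z_t=0$, we get $U_t(v_k)\ge v_k^\top\theta+c$. Since $-3c/4\le v_k^\top\theta\le-c/4$, the action $v_k$ is always played, at a total cost of at least $\sqrt n\log n/16$.

The example also applies to the tuning \eqref{eq:tuning}. At least one of the three values of $e_2^\top\theta$ is at distance $K/2$ or more from both $e_2^\top h_1$ and $e_2^\top h_2$, and for that value $\lambda\le8\ell/K^2\le\sqrt n$. So part (b) has the right order in $T$.

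\smallskip\noindent\textbf{2) The rate $1/N_i$ in \eqref{eq:printedtau} fails.~~}
Take $d=1$, the single action $1$, no noise, $\lambda_0=2$ and $\mu_1=-\mu_2=1/2$. Let $\theta-\mu_i=\pm K$ with equal probabilities. For large $m$, set $N_1=N_2=m$, $K=m^{-1/4}$, $\delta=1/m$ and $T=m^3$. Then \eqref{eq:printedtau} is $O(\log m/m)$. However, $h_1=\frac{T}{T+2}\bar\theta_1$, so by the central limit theorem $|h_1-\mu_1|\ge m^{-3/4}/2$ with probability above $1/2$. Selecting $h_2$ does not help, since $|h_2-\mu_1|\ge1/2$. This is why $\eta_i$ contains a square-root term.

\smallskip\noindent\textbf{3) The exploration length \eqref{eq:printedT0} is too short.~~}
Take $d=1$, the single action $1$, standard Gaussian noise, and point masses at $\mu_1=1/2$ and $\mu_2=1/2+\gamma$. Here $K$ may be arbitrarily small, so \eqref{eq:printedT0} permits $T_0$ of order $\sqrt{\log(4/\delta)}/\gamma$. Fix $\delta$, and take $\gamma$ so small that $\gamma\sqrt{T_0}/2\le1/3$.

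By Pinsker's inequality, the two laws of the exploration data are within total variation distance $1/3$. Since $|\hat h-\mu_1|+|\hat h-\mu_2|\ge\gamma$, we have $\PP_i(|\hat h-\mu_i|\ge\gamma/2)\ge1/3$ for some $i$, whatever the training data. But \eqref{eq:printedtau} tends to $O(\delta\gamma)$ as $N_1,N_2,T\to\infty$, which is a contradiction for small $\delta$. When $\lambda_{\min}(G_{T_0})$ grows linearly in $T_0$, condition \eqref{eq:explore} makes $T_0$ scale as the inverse \emph{square} of the margin, up to logarithms.

\subsection{Do the last two errors affect the printed regret guarantee?}
They do not, because \eqref{eq:printedtau} is large enough to absorb any misclassification. The next statement needs no condition on the exploration or on $N_i$ and $\gamma$.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}(a), let $\lambda_0\ge L^2$ and $R\ge1$. With probability at least $1-2/T$, inequality \eqref{eq:main} holds with $\varepsilon_i(1/T)^2$ in place of $\tau_i$ and $2C$ in place of $C$.
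\end{proposition}
\begin{IEEEproof}
Put $\beta=\beta_T(1/T)\ge1$, $k=TL^2/(d\lambda_0)\le T$ and $y=T^2L^2\varepsilon_i(1/T)^2/d$. Since $\lambda_{\min}(G^{(j)})\le k\lambda_0$, we have $y\ge\beta^2Tk/(1+k)\ge k/2$. By \eqref{eq:train}, with probability at least $1-2/T$ both biases have norm at most $S+\beta/\sqrt{\lambda_0}$, so $B\le3\beta/\sqrt{\lambda_0}$. Then
\[
1+u\le1+9\beta^2Tk\le1+9y(1+2y)\le(1+y)^9 .
\]
Insert $f(\sqrt u)\le3f(\sqrt y)$ into \eqref{eq:path} and use $T\le2(T-T_0)$.
\end{IEEEproof}

This argument works equally well for the bias $0$. The benefit of transfer is thus visible in \eqref{eq:main} through the actual error $\tau_i$, but it is lost once \eqref{eq:printedtau} is substituted.

\subsection{What if the action sets are random?}
\begin{proposition}
In Theorem~\ref{thm:main}(a), suppose instead that the sets $\D_t$, $t\ge T_0$, have a common law, and that each is independent of $\theta$, the environment and the past. Let ties be broken by a fixed rule. If $L(S+\max_j\norm{h_j})\le\sqrt{d\log(1+T)}$, then \eqref{eq:main} holds.
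\end{proposition}
\begin{IEEEproof}
The last hypothesis gives $\lambda\ge L^2$, so $w_t\le1$. Condition on $\theta$ and on everything before round $T_0$. Let $I_t$ indicate that \eqref{eq:good} holds up to time $t$; it is determined before $\D_t$ is drawn. Define $q_t$ as before, but with each $x_s$, $s\ge T_0$, replaced by $I_sx_s$.

For $s\ge t$, let $x_{t,s}$ maximize $U_t$ over $\D_s$. If $I_s=1$, then \eqref{eq:key} gives $\norm{x_s}_t\le4(w_s+\norm{x_{t,s}}_t)$. As in Step 3,
\[
I_tw_t^2\le2d(q_t-q_{t+1}),\qquad e^{q_t}\le1+64q_t+\frac{32}d\sum_{s\ge t}I_t\norm{x_{t,s}}_t^2 .
\]
Each term of the last sum has the same law as $I_tw_t^2$. By Jensen's inequality, Lemma~\ref{lem:sum} applies to the sequences $\E q_t$ and $\omega_t=(\E I_tw_t^2)^{1/2}$. Thus $\E\sum_tI_t\Delta_t\le144\alpha\sqrt{dT}$, which replaces \eqref{eq:fixed} in Step 4.
\end{IEEEproof}

\begin{thebibliography}{10}
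\bibitem{cella} L.~Cella, A.~Lazaric, and M.~Pontil, ``Meta-learning with stochastic linear bandits,'' in \emph{Proc. ICML}, 2020. Numbering as in arXiv:2005.08531.
\bibitem{meml} A.~Moradipari, M.~Ghavamzadeh, T.~Rajabzadeh, C.~Thrampoulidis, and M.~Alizadeh, ``Multi-environment meta-learning in stochastic linear bandits,'' arXiv:2205.06326, 2022.
\bibitem{oful} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{lwz} Y.~Li, Y.~Wang, and Y.~Zhou, ``Nearly minimax-optimal regret for linearly parameterized bandits,'' in \emph{Proc. COLT}, 2019. arXiv:1904.00242.
\bibitem{curved} A.~Ben~Yahmed, M.~Abeille, D.~Janz, and C.~Calauz\`enes, ``Does LinUCB need valid confidence sets?'' arXiv:2611.04641, 2026.
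\bibitem{wynn} H.~P. Wynn, ``The sequential generation of $D$-optimum experimental designs,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{khachiyan} L.~G. Khachiyan, ``Rounding of polytopes in the real number model of computation,'' \emph{Math. Oper. Res.}, vol.~21, 1996.
\bibitem{design} Y.~Liu, V.~Y.~F. Tan, and Y.~Xu, ``Sampling allocation of LinUCB: Optimal design limits in the small-gap regime,'' arXiv:2610.06213, 2026.
\bibitem{smale} S.~Smale and D.-X. Zhou, ``Learning theory estimates via integral operators and their approximations,'' \emph{Constr. Approx.}, vol.~26, 2007.
\end{thebibliography}
\end{document}
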